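# Greedy Convex Approximation Is No Faster Than Smoothness Allows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donahue, Gurvits, Darken and Sontag showed that greedy convex approximation, with line search, converges at the rate $n^{-1+1/t}$ when the norm has modulus of smoothness of power type $t$. We prove that, up to renorming, their hypothesis is necessary. More generally, a real Banach space of dimension at least two admits a greedy rate $\phi(n)$ under some equivalent norm if and only if the modulus of smoothness $\rho$ of some equivalent norm satisfies $1/(n\rho^{-1}(1/n))=O(\phi(n))$. Here $\phi$ is any positive sequence, and the constant in a rate may depend on the set and on the target.

In particular, a space that is not superreflexive has no greedy rate tending to zero, even if it is of type 2, where optimal approximants converge like $n^{-1/2}$. The lower bounds hold along a subsequence. They use one compact set, exact minimization at each step, and a target that is the midpoint of two elements of the set.

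We also characterize the norms for which greedy approximants converge under every slack schedule tending to zero. Every separable space has an equivalent norm of this kind.

*AMS classification:* 41A25, 41A65, 46B03, 46B20

*Key words and phrases:* greedy approximation, convex combination, modulus of smoothness, renorming, superreflexivity

## 1. Introduction

A point in the closed convex hull of a bounded set can be approximated by choosing the best convex combination of $n$ elements, or by adding one element at a time. Donahue, Gurvits, Darken and Sontag (1997), cited below as DGDS, obtained rates for both methods. For optimal approximants they needed only Rademacher type. For greedy approximants they assumed more, namely a modulus of smoothness of power type.

The two hypotheses give the same exponents in $L_p$, $1<p<\infty$. Moreover, DGDS showed that type alone provides non-greedy incremental sequences with nearly the optimal rate. One might therefore hope to weaken the smoothness assumption. We show that, apart from a change of norm, this cannot be done.

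### 1.1. Greedy Approximants

Throughout, $X$ is a real Banach space of dimension at least two, and $B_E$ is the closed unit ball of a space $E$. Let $S\subset X$ be bounded and let $f\in\overline{\operatorname{co}}\,S$. In proofs we translate $S$ so that $f=0$. Put

$$m_S(h)=\inf\{\|(1-\lambda)h+\lambda g-f\| : g\in S,\ 0\le\lambda\le1\}.$$

An *incremental sequence* has $f_1\in S$ and $f_{n+1}=(1-\lambda_n)f_n+\lambda_ng_n$, with $g_n\in S$ and $\lambda_n\in[0,1]$. It is *greedy* if $\|f_{n+1}-f\|=m_S(f_n)$ for all $n$. Given a *schedule* $\epsilon=(\epsilon_n)$ of positive numbers, it is *$\epsilon$-greedy* if $\|f_{n+1}-f\|<m_S(f_n)+\epsilon_n$ for all $n$.

Greedy sequences exist when $S$ is compact. Their errors are nonincreasing, and they are $\epsilon$-greedy for every schedule.

Let $\phi$ be a positive sequence. We say that $X$ *admits the greedy rate $\phi$* if each bounded $S$ has a schedule $\epsilon$ such that $\|f_n-f\|=O(\phi(n))$ for every $f\in\overline{\operatorname{co}}\,S$ and every $\epsilon$-greedy sequence. DGDS call this admitting incremental schemes with rate $\phi$. No uniformity is required of the implied constant.

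### 1.2. Smoothness and Rates

The modulus of smoothness of the norm is

$$\rho(u)=\sup_{\|x\|=\|y\|=1}\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1.$$

It is convex and strictly increasing, with $\rho(0)=0$ and $\rho(u)\le u$. Define the *smoothness rate* of the norm by

$$\psi(n)=\frac1{n\,\rho^{-1}(1/n)}.$$

Then $\psi\le1$, $\psi(n)$ is nonincreasing, and $n\psi(n)$ is increasing. The norm is uniformly smooth exactly when $\psi(n)\to0$. It is of power type $t$, meaning $\rho(u)=O(u^t)$, exactly when $\psi(n)=O(n^{-1+1/t})$.

Every norm admits its smoothness rate as a greedy rate. Our main result is the converse up to renorming: *if $X$ admits the greedy rate $\phi$, then some equivalent norm has $\psi=O(\phi)$.* Table 1 collects the conclusions.

**Table 1.** Conditions for greedy approximation from all bounded sets.

| Property | Necessary and sufficient condition |
|---|---|
| Rate $\phi$, for some equivalent norm | Some equivalent norm has $\psi=O(\phi)$ |
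| Rate $n^{-1+1/t}$, $1<t\le2$, for some equivalent norm | Some equivalent norm is of power type $t$ |
| A rate tending to $0$, for some equivalent norm | $X$ is superreflexive |
| Convergence whenever $\epsilon_n\to0$, for the given norm | No asymptotic corner (Definition 4.1) |

The change of norm cannot be omitted. There is a norm on the plane that admits the greedy rate $n^{-1/2}$ and has no power type $t>1$.

### 1.3. Connections to Earlier Work

The Hilbert space rate is due to Jones (1992). The bound $\psi$ for a general modulus appears in Ivanov (2021), for a greedy scheme with equal weights. Temlyakov (2025) surveys the many related upper bounds. For optimal approximants, a uniform rate exists exactly in spaces of nontrivial type; see Artstein and Kadets (2025) and Ivanov and Kadets (2026).

On the negative side, DGDS showed that greedy sequences can stall when the norm is not smooth. They also built one smooth space with divergent $\epsilon$-greedy sequences. Burusheva and Temlyakov (2019) give lower bounds for individual targets in $\ell_q$. Our task is different: the norm is given and arbitrary, and one set must serve for infinitely many $n$.

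Several of our ingredients have precedents. Slow zigzagging toward the middle of a face goes back to Canon and Cullum (1968). The passage from local or pointwise smoothness to a uniformly smooth norm, and the use of Baire's theorem for this purpose, come from renorming theory; see Fabian, Whitfield and Zizler (1983), Fabian (1985), and McLaughlin et al. (1993). Smooth renormings are also known to govern minimax regret in online learning (Srebro, Sridharan and Tewari 2011). There an adversary reacts to the algorithm, whereas here the set is fixed in advance and searched completely at every step.

### 1.4. Contents of the Paper

Section 2 contains the main construction, which rules out a rate in every nonreflexive space. Section 3 treats reflexive spaces, where sets of three points suffice, and completes the characterization of rates. Section 4 concerns convergence without a rate. The planar example is in Appendix A.

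## 2. Nonreflexive Spaces

A greedy sequence that starts at a nearly sharp corner of the ball stays there for a long time. A single delay, however, is absorbed in the constant of an $O(\cdot)$ estimate. To defeat a rate we must lead one sequence into infinitely many corners, with no information about the norm between them. We first find corners of high dimension, and then arrange that the sequence cannot get past them.

### 2.1. Corners Over a Prescribed Subspace

We use the following theorem of James (1964). If $Y$ is not reflexive and $0<\theta<1$, there are $v_j\in B_Y$ and $G_i\in B_{Y^*}$ with

$$G_i(v_j)=\theta\quad(i\le j),\qquad G_i(v_j)=0\quad(i>j).\tag{2.1}$$

**Lemma 2.1.** *Let $X$ be nonreflexive, let $E_0\ne\{0\}$ be a finite-dimensional subspace, and let $0<\eta\le1$. There is $\delta\in(0,1/2]$ with the following property. For every $\tau\in(0,1/2]$ there are a unit vector $x$ and a linear map $T:E_0\to X$ such that $\|Tb-b\|\le\eta\|b\|$ on $E_0$ and*

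$$\|x+e\|\ge1+\delta\|e\|-\tau\qquad(e\in TE_0).$$

*Proof.* Let $d=\dim E_0$ and $\theta=1-\tau$. Apply James's theorem to the nonreflexive space $X/E_0$ with parameter $\sqrt\theta$. Multiply the vectors by $\sqrt\theta$ and lift them to $B_X$. This gives $v_j\in B_X$ and $G_i\in B_{X^*}$ satisfying (2.1), with each $G_i$ vanishing on $E_0$.

Put $v_0=0$ and $z_j=v_j-v_{j-1}$. Then $G_i(z_j)$ equals $\theta$ if $i=j$ and $0$ otherwise. Let $b_1^*,\dots,b_d^*$ be the coordinate functionals of an Auerbach basis of $E_0$, so that

$$\|b\|/d\le\max_l|b_l^*(b)|\le\|b\|.$$

Set

$$x=\frac{v_{2d}}{\|v_{2d}\|},\qquad Tb=b+\frac{\eta}{4d}\sum_{l=1}^d b_l^*(b)\,(z_{2l-1}-z_{2l}).$$

Then $\|Tb-b\|\le\eta\|b\|$, so $\|Tb\|\le2\|b\|$. Also

$$\|x+Tb\|\ge\max_{i\le2d}G_i(x+Tb)\ge\theta+\frac{\theta\eta}{4d}\max_l|b_l^*(b)|\ge1-\tau+\frac{\eta}{16d^2}\|Tb\|.$$

Take $\delta=\eta/(16d^2)$, which does not depend on $\tau$. □

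### 2.2. A Trap for Greedy Sequences

In the next lemma, the set lies close to an affine subspace $o+E$ that misses the origin, except for elements close to $\pm y$. Only these exceptional elements can bring the error much below $\|o\|$. We place a small disc of competitors next to each of $\pm y$. The competitors win unless the step is very short or ends almost exactly at a corner.

**Lemma 2.2.** *Let $E\subset X$ be a finite-dimensional subspace, let $y\in E$ with $\|y\|\ge1$, and let $o\in X$ with $s=\|o\|>0$. Suppose that $c,\delta\in(0,1/2]$, $N\in\mathbb N$ and $\tau>0$ satisfy*

$$s\le\frac{c\delta}2,\qquad \tau\le\min\Big\{\frac s8,\frac{c\delta}{64N}\Big\},$$

$$\|o+e\|\ge s+\delta\|e\|-\tau\qquad(e\in E).\tag{2.2}$$

*Let $S^0$ be a compact set with*

$$o+\{y,-y\}+cB_E\ \subset\ S^0\ \subset\ (o+E)\cup\{y,-y\}.$$

*Let $S$ be a compact set within Hausdorff distance $\tau$ of $S^0$, with $0\in\overline{\operatorname{co}}\,S$. If $(f_n)$ is greedy for $S$ and the target $0$, with $\|f_1\|\le1/32$ and $\operatorname{dist}(f_1,o+E)\le\tau$, then $\|f_N\|\ge s/4$.*

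*Proof.* Choose $g_n^0\in S^0$ within $\tau$ of $g_n$, and $h_1\in o+E$ within $\tau$ of $f_1$. Put $h_{n+1}=(1-\lambda_n)h_n+\lambda_ng_n^0$. Then $\|h_n-f_n\|\le\tau$ for all $n$. By (2.2) we have $o\notin E$, so we can write uniquely

$$h_n=\sigma_no+e_n,\qquad e_n\in E,\qquad\sigma_1=1.$$

Call step $n$ *descending* if $g_n^0=\pm y$ and $\lambda_n>0$. Such a step has $\sigma_{n+1}=(1-\lambda_n)\sigma_n$. It also has $\|g_n\|\ge1/2$ and $\lambda_n\|g_n\|\le\|f_n\|+\|f_{n+1}\|\le1/16$, so

$$\lambda_n\le1/8.\tag{2.3}$$

Every other step has $\sigma_n\le\sigma_{n+1}\le1$. Hence $0<\sigma_n\le1$ throughout.

Define $\zeta_n=\|f_n\|-\sigma_ns+2\tau$. By (2.2) and homogeneity,

$$\zeta_n\ge\delta\|e_n\|\ge0.\tag{2.4}$$

A descending step increases $\zeta_n$ by at most $\lambda_ns$. Other steps do not increase it.

Consider a descending step, and let $\mu\in[0,1]$ satisfy $\mu\|e_{n+1}\|\le c\lambda_n$. The point $o+g_n^0-(\mu/\lambda_n)e_{n+1}$ belongs to $S^0$. Choose $g\in S$ within $\tau$ of it. Then $(1-\lambda_n)f_n+\lambda_ng$ is within $\tau$ of

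$$h_{n+1}+\lambda_no-\mu e_{n+1}=(1-\mu)h_{n+1}+(\mu\sigma_{n+1}+\lambda_n)o.$$

Since the sequence is greedy,

$$\|f_{n+1}\|\le(1-\mu)\|f_{n+1}\|+(\mu\sigma_{n+1}+\lambda_n)s+2\tau,$$

and therefore

$$\mu\zeta_{n+1}\le\lambda_ns+4\tau.\tag{2.5}$$

Call the descending step *short* if $\|e_{n+1}\|>c\lambda_n$, and *long* otherwise.

For a short step take $\mu=c\lambda_n/\|e_{n+1}\|$. Then (2.4) and (2.5) give $c\delta\lambda_n\le\lambda_ns+4\tau$, so

$$\lambda_n\le\frac{8\tau}{c\delta}.\tag{2.6}$$

In particular, a short step increases $\zeta_n$ by at most $4\tau$.

For a long step take $\mu=1$, which gives $\zeta_{n+1}\le\lambda_ns+4\tau$. Moreover $\pm\lambda_ny=e_{n+1}-(1-\lambda_n)e_n$, so $\lambda_n\le c\lambda_n+\|e_n\|$. By (2.4), a long step thus has $\lambda_n\le2\zeta_n/\delta$.

If $m<n$ are consecutive long steps, these estimates give $\zeta_n\le\lambda_ms+4\tau(n-m)$. Since $2s/\delta\le1/2$,

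$$\lambda_n\le\frac{\lambda_m}2+\frac{8\tau(n-m)}\delta.$$

Let $\Lambda$ be the sum of $\lambda_n$ over the long steps $n<N$. Summing the last inequality, and using (2.3) for the first long step, we obtain $\Lambda\le1/8+\Lambda/2+8\tau N/\delta$. Together with (2.6), this bounds the sum of $\lambda_n$ over all descending steps $n<N$ by

$$\frac14+\frac{16\tau N}{\delta}+\frac{8\tau N}{c\delta}\le\frac14+\frac{16\tau N}{c\delta}\le\frac12.$$

Hence $\sigma_N\ge1/2$, and (2.4) gives $\|f_N\|\ge s/2-2\tau\ge s/4$. □

### 2.3. Arbitrarily Slow Greedy Approximants

A trap can be installed by an arbitrarily small change of the set, and it survives all sufficiently small later changes. We can therefore install infinitely many.

**Theorem 2.3.** *Let $X$ be nonreflexive, and let $\phi$ be positive with $\inf\phi=0$. There is a compact set $S$, containing a pair $\pm y$ and having a unique point $p$ of least norm, such that every greedy sequence for the target $0$ with $f_1=p$ satisfies*

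$$\limsup_{n\to\infty}\|f_n\|/\phi(n)=\infty.$$

*Proof.* Start with a vector $y_0$ of norm $2$, and put $p_0=0$, $S_0=\{p_0,y_0,-y_0\}$ and $\eta_1=1/64$.

Suppose that $S_{k-1}\subset3B_X$ is compact, contains $p_{k-1}$ and $\pm y_{k-1}$, and spans a finite-dimensional space $E_0$. Apply Lemma 2.1 with $\eta=\eta_k/9$ to obtain $\delta$. Put $c=\eta_k/3$ and $s=c\delta/2$. Choose $N_k\ge k$ with $k\phi(N_k)\le s/4$, and put

$$\tau_k=\min\Big\{\frac s8,\frac{c\delta}{64N_k}\Big\},\qquad \eta_{k+1}=\frac12\min\{\eta_k,\tau_k\}.$$

Let $x$ and $T$ be given by Lemma 2.1 for $\tau_k$. With $o=sx$ and $E=TE_0$, inequality (2.2) holds for $\tau=\tau_k$. Define $y_k=Ty_{k-1}$, $p_k=o+Tp_{k-1}$, and

$$S_k=(o+TS_{k-1})\ \cup\ \big(o+\{y_k,-y_k\}+cB_E\big)\ \cup\ \{y_k,-y_k\}.$$

The Hausdorff distance between $S_k$ and $S_{k-1}$ is at most $s+c+3\eta\le\eta_k$. The same bound holds for $\|p_k-p_{k-1}\|$ and $\|y_k-y_{k-1}\|$. Since $\sum_k\eta_k\le1/32$, we have $S_k\subset3B_X$ and $\|y_k\|\ge1$, and the induction continues.

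The sets $S_k$ converge in the Hausdorff metric to a compact set $S$, which contains $p=\lim p_k$ and $\pm y=\pm\lim y_k$. We have $\|p\|\le1/32$. Every point of $S_k$ other than $p_k$ is within $1/32$ of $\{y_0,-y_0\}$, so $p$ is the unique point of $S$ of least norm.

Finally, $\sum_{j>k}\eta_j\le\tau_k$. Thus $S$ is within $\tau_k$ of $S_k$, and $p$ is within $\tau_k$ of $p_k$. Lemma 2.2, with $S^0=S_k$ and the data of stage $k$, gives $\|f_{N_k}\|\ge k\phi(N_k)$ for every $k$. □

*Remark.* In general $S$ cannot be taken finite-dimensional. The space $c_0$ has an equivalent norm that is $C^\infty$ away from the origin (Deville, Godefroy and Zizler 1993, Ch. V). Under that norm each finite-dimensional subspace is of power type 2, and so admits the greedy rate $n^{-1/2}$.

## 3. Tightness of the Smoothness Bound

We first record the upper bound. We then show that a greedy sequence on three points measures the convexity of the dual ball at one functional. In a reflexive space every functional can be tested in this way, which is enough to construct a new norm.

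### 3.1. The Upper Bound

The following is a routine variant of the bounds of DGDS and Ivanov (2021). It rests on Lemma 3.3 of DGDS. If $h\ne0$, $F$ is a peak functional for $h$ (that is, $\|F\|=1$ and $F(h)=\|h\|$), and $0\le\lambda<1$, then

$$\|(1-\lambda)h+\lambda g\|\le(1-\lambda)\Big[1+2\rho\Big(\frac{\lambda\|g\|}{(1-\lambda)\|h\|}\Big)\Big]\|h\|+\lambda F(g).\tag{3.1}$$

**Proposition 3.1.** *The space $X$ admits the greedy rate $\psi$, with the schedule $\epsilon_n=\psi(n)/n$.*

*Proof.* Let $f=0$, $S\subset KB_X$ and $a_n=\|f_n\|$. Choose $C\ge16K+2$ with $a_8\le C\psi(8)$. Suppose that $n\ge8$ and $a_n\le C\psi(n)$. Note that $\psi(n+1)\ge(1-1/n)\psi(n)$.

If $a_n<8K\psi(n)$, then $a_{n+1}\le(8K+1)\psi(n)\le C\psi(n+1)$.

Otherwise use (3.1) with $h=f_n$ and $\lambda=4/n$. The argument of $\rho$ is at most $\rho^{-1}(1/n)$, and $\inf_SF\le0$. Hence

$$a_{n+1}\le(1-2/n)a_n+\psi(n)/n\le C(1-1/n)\psi(n)\le C\psi(n+1).\qquad\square$$

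### 3.2. Sets of Three Points

Let $x,y$ be unit vectors, and let $F$ be a peak functional for $x$ with $F(y)=0$. A *test sequence* for $(x,y)$ is a greedy sequence for the set $\{x/8,y,-y\}$ and the target $0$, with $f_1=x/8$.

**Lemma 3.2.** *Let $u_n$ be the largest $u>0$ with $\min_\pm\|x\pm uy\|\le1+1/n$. Every test sequence for $(x,y)$ satisfies*

$$\|f_n\|\ge\frac1{16nu_n}.$$

*Proof.* Put $s_j=F(f_j)$, so that $s_j\le\|f_j\|\le1/8$. We claim that $s_j>0$ and $f_j=s_j(x+\alpha_jy)$, where

$$\|x+\alpha_jy\|\le1+2s_j|\alpha_j|.\tag{3.2}$$

This holds for $j=1$. A step toward $x/8$ does not decrease $s_j$, and it multiplies $\alpha_j$ by a number in $[0,1]$. By convexity it preserves (3.2).

Now consider a nontrivial step toward $g=\pm y$. We have $\lambda_j<1$ because $\|g\|>\|f_j\|$. Thus $s_{j+1}=(1-\lambda_j)s_j>0$, and $f_{j+1}$ has least norm on the whole line through $f_j$ and $g$. By the Hahn–Banach theorem, some functional $G$ of norm one equals $\|f_{j+1}\|$ on that line. In particular $|G(y)|=\|f_{j+1}\|$. Writing $\nu=\|x+\alpha_{j+1}y\|$, we get

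$$\nu=G(x)+\alpha_{j+1}G(y)\le1+|\alpha_{j+1}|\,\|f_{j+1}\|.$$

Since $|\alpha_{j+1}|\le\nu+1$ and $\|f_{j+1}\|\le1/8$, this implies $\nu\le2$. Hence $\|f_{j+1}\|\le2s_{j+1}$, and the claim follows.

From (3.2) we have $|\alpha_j|-1\le1+|\alpha_j|/4$, so $|\alpha_j|\le3$. Put $r_j=1/s_j$. A step toward $\pm y$ has $\lambda_j=s_{j+1}|\alpha_{j+1}-\alpha_j|$ and $r_{j+1}-r_j=\lambda_j/s_{j+1}$. A step toward $x/8$ does not increase $r_j$. In all cases,

$$r_{j+1}-r_j\le|\alpha_j|+|\alpha_{j+1}|.\tag{3.3}$$

Fix $n$ and write $u=u_n$, so that $1/n\le u\le3$. Both $\|x+uy\|$ and $\|x-uy\|$ are at least $1+1/n$. By convexity, $\|x+\alpha y\|\ge1+|\alpha|/(nu)$ whenever $|\alpha|\ge u$. Comparison with (3.2) shows that $|\alpha_j|<u$ whenever $r_j>2nu$.

Let $j\le n$ be the last index with $r_j\le8nu$. It exists because $r_1=8$. By (3.3), the next increment is at most $6$, and each later one up to index $n$ is at most $2u$. Therefore $r_n\le8nu+6+2nu\le16nu$, and $\|f_n\|\ge1/r_n$. □

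**Corollary 3.3.** *Let $F$ be a peak functional for the unit vector $x$. Suppose that for each unit vector $y\in\ker F$ some test sequence for $(x,y)$ is $O(\phi(n))$. Then there is $M$ such that, for all $n$ and all $H\in X^*$,*

$$\max_\pm\|F\pm H\|<1+\frac1n\quad\Longrightarrow\quad\|H\|\le M\phi(n).\tag{3.4}$$

*Proof.* Let $(n,H)$ satisfy the hypothesis of (3.4). Fix a unit vector $y\in\ker F$ and a test sequence as in the statement. Evaluation at $x$ gives $|H(x)|\le1/n$.

One of the vectors $z=x\pm u_ny$ has norm $1+1/n$. For it, $1+|H(z)|\le(1+1/n)^2$, so $|H(z)|\le3/n$. By Lemma 3.2,

$$|H(y)|\le\frac4{nu_n}\le64\|f_n\|,\qquad |H(x)|\le\frac1n\le48\|f_n\|.$$

The family of all these functionals $H/\phi(n)$ is therefore pointwise bounded on $X=\mathbb Rx\oplus\ker F$. By the Banach–Steinhaus theorem it is bounded in norm. □

### 3.3. Construction of a Smooth Norm

**Theorem 3.4.** *Let $X$ be reflexive. Suppose that each pair $(x,y)$ as in Sect. 3.2 has a test sequence that is $O(\phi(n))$. Then $X$ has an equivalent norm whose smoothness rate is $O(\phi(n))$.*

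*Proof.* Since $\psi\le1$, we may assume $\inf\phi=0$. For $M\in\mathbb N$, let $A_M$ be the set of unit functionals $F$ satisfying (3.4) for all $n$ and $H$. It is closed, because a violation of (3.4) persists under small changes of $F$.

Every functional attains its norm, so by Corollary 3.3 the sets $A_M$ cover the dual sphere. By Baire's theorem there are $M$, a unit functional $F_0$ and $r\in(0,1)$ such that $A_M$ contains every unit functional within distance $r$ of $F_0$.

Choose $m$ with $M\phi(m)\le r/2$, and choose $0<\eta<\min\{1/m,r/2\}$. Consider the closed, convex, symmetric set

$$L=\{P\in X^*:\ \max_\pm\|(1-\eta)F_0\pm P\|\le1\}.$$

It contains $\eta B_{X^*}$. If $P\in L$, then $\|F_0\pm P\|\le1+\eta<1+1/m$, so $\|P\|\le r/2$. Thus $L$ is the unit ball of an equivalent norm $|\cdot|$ on $X^*$, with $|H|\le\|H\|/\eta$. By reflexivity this is the dual of an equivalent norm on $X$, also written $|\cdot|$.

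Put $M'=M/\eta$. We claim that, for all $n$ and all $\beta\ge0$,

$$|P|=1,\quad\max_\pm|P\pm H|\le1+\beta\quad\Longrightarrow\quad|H|\le M'\phi(n)(1+n\beta).\tag{3.5}$$

Replacing $P$ by $-P$ if necessary, we may assume that $F=(1-\eta)F_0+P$ has $\|F\|=1$. Since $\|F-F_0\|\le r$, we have $F\in A_M$. Write $P\pm H=(1+\beta)Q_\pm$ with $Q_\pm\in L$. Then

$$\|F\pm H\|\le\|(1-\eta)F_0+Q_\pm\|+\beta\|Q_\pm\|\le1+\beta.$$

For $\theta=1/(1+n\beta)$, convexity gives $\|F\pm\theta H\|\le1+\theta\beta<1+1/n$. Now (3.4) yields (3.5).

Finally, let $|x|=|y|=1$ and $u=1/(M'n\phi(n))$. Choose $Q_1,Q_2\in L$ norming $x+uy$ and $x-uy$ respectively. Put

$$R=\tfrac12(Q_1+Q_2),\qquad H=\tfrac12(Q_1-Q_2),\qquad\beta=1-|R|.$$

Write $R=|R|P$ with $|P|=1$. Then $|P\pm H|\le1+\beta$, and (3.5) gives

$$\tfrac12\big(|x+uy|+|x-uy|\big)-1=R(x)+uH(y)-1\le-\beta+\frac{1+n\beta}n=\frac1n.$$

The modulus of the new norm therefore satisfies $\rho^{-1}(1/n)\ge u$, and its smoothness rate is at most $M'\phi(n)$. □

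### 3.4. The Possible Rates

**Theorem 3.5.** *Let $\phi$ be any positive sequence. Exactly one of the following holds.*

1. *Some equivalent norm on $X$ has smoothness rate $O(\phi(n))$. Under that norm, $X$ admits the greedy rate $\phi$.*
2. *For every equivalent norm there is a compact set $S$, with $0$ the midpoint of two of its elements, such that every greedy sequence for the target $0$ that starts at a point of $S$ of least norm satisfies $\limsup_n\|f_n\|/\phi(n)=\infty$.*

*In the second case, if $X$ is reflexive, $S$ can be taken to have three points.*

*Proof.* The second sentence of (1) is Proposition 3.1, and it is incompatible with (2). Suppose that no equivalent norm has $\psi=O(\phi)$. Then $\inf\phi=0$. Fix any equivalent norm. If $X$ is not reflexive, apply Theorem 2.3. If it is, Theorem 3.4 shows that some pair $(x,y)$ has no test sequence that is $O(\phi(n))$. □

Recall that $X$ is superreflexive if and only if it has an equivalent uniformly smooth norm (Enflo 1972).

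**Corollary 3.6.** *Let $1<t\le2$. The space $X$ admits the greedy rate $n^{-1+1/t}$ under some equivalent norm if and only if some equivalent norm has modulus of smoothness of power type $t$. It admits a greedy rate tending to zero under some equivalent norm if and only if it is superreflexive.*

By Pisier (1975), an equivalent norm of power type $t$ exists exactly when $X$ has martingale type $t$. Greedy rates are thus governed by martingale type, and Rademacher type does not suffice.

**Corollary 3.7.** *There is a separable space in which optimal convex approximants from every bounded set converge at the rate $n^{-1/2}$, while no equivalent norm admits a greedy rate tending to zero.*

*Proof.* James (1978) constructed a nonreflexive space of type 2. Take a separable nonreflexive subspace, and apply Theorem 2.5 of DGDS and Theorem 2.3 above. □

*Remark.* These results concern the scheme in which $\lambda_n$ is optimized. We make no claim about prescribed convexity schedules. We also do not know whether a greedy rate tending to zero forces the given norm to be uniformly smooth.

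## 4. Convergence Without a Rate

Theorem 3.4 of DGDS gives convergence for uniformly smooth norms and summable schedules. Here, in contrast to the question of rates, both hypotheses can be weakened considerably. For schedules that merely tend to zero, we find the exact condition on the norm.

**Definition 4.1.** The norm has an *asymptotic corner* if there are a vector $y$, unit vectors $x_k$ and positive numbers $\tau_k\to0$ such that

$$\|x_k+\alpha y\|\ge1+|\alpha|-\tau_k\qquad(\alpha\in\mathbb R,\ k\ge1).$$

Note that $y$ does not depend on $k$.

**Theorem 4.2.** *The following are equivalent.*

1. *For every bounded $S$, every $f\in\overline{\operatorname{co}}\,S$ and every schedule with $\epsilon_n\to0$, each $\epsilon$-greedy sequence converges to $f$.*
2. *The norm has no asymptotic corner.*

*Proof.* Assume (2). Let $f=0$ and fix $a>0$. We claim that there is $\eta>0$ such that $m_S(h)\le\|h\|-\eta$ for all $h\in\operatorname{co}S$ with $\|h\|\ge a$.

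If not, choose such points $h_k$, for $k>1/a$, with $m_S(h_k)\ge\|h_k\|-1/k$. For each $g\in S$, separation gives a functional $F_{k,g}$ of norm one that is at least $\|h_k\|-1/k$ on the segment $[h_k,g]$. Let $F_g$ be the weak-$*$ limit of $F_{k,g}$ along a fixed free ultrafilter. Then $\|F_g\|\le1$ and $F_g(g)\ge a$.

If all the $F_g$ were positive multiples of one unit functional $F$, we would have $F\ge a$ on $S$. This contradicts $0\in\overline{\operatorname{co}}\,S$. Hence there are $g,g'\in S$ and $y\in X$ with $F_g(y)>1$ and $F_{g'}(y)<-1$. The same inequalities hold for $F_{k,g}$ and $F_{k,g'}$ for infinitely many $k$. For these $k$, the vectors $x_k=h_k/\|h_k\|$ satisfy

$$\|x_k+\alpha y\|\ge1+|\alpha|-\frac1{ka}\qquad(\alpha\in\mathbb R).$$

This is an asymptotic corner, so the claim holds.

Once $\epsilon_n<\min\{a,\eta/2\}$ for all remaining $n$, the error falls by at least $\eta/2$ at each step at which it is at least $a$. It therefore drops below $a$, and afterwards stays below $2a$. Since $a$ was arbitrary, (1) follows.

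Conversely, let $y,x_k,\tau_k$ form an asymptotic corner. Letting $\alpha\to\infty$ shows that $\|y\|\ge1$. Take $S=B_X+\{2y,-2y\}$ and $f=0$. For $0\le a\le1/2$, $g\in S$ and $\lambda\in[0,1]$,

$$\|(1-\lambda)ax_k+\lambda g\|\ge(1-\lambda)a(1-\tau_k)+2\lambda-\lambda\ge a-\tau_k.$$

Thus $m_S(h)\ge a-2\tau_k$ whenever $\|h-ax_k\|\le\tau_k$.

For $b\in B_X$, take a step with coefficient $\lambda$ toward $b+2y$, and then one with coefficient $\lambda/(1+\lambda)$ toward $b-2y$. Together they carry $h$ to

$$h+\frac{2\lambda}{1+\lambda}(b-h).$$

Using $b=x_k$ and then $b=-x_k$, finitely many such pairs lead from $0$ to $x_k/2$ and back to $0$. We can arrange that each step has length at most $\tau_k$ and each pair ends on $[0,x_k/2]$.

Every one of these steps starts within $\tau_k$ of some $ax_k$ with $0\le a\le1/2$, and ends at a point of norm at most $a+2\tau_k$. It is therefore allowed by the slack $5\tau_k$. Start with $f_1=2y$ and $f_2=0$, and make these excursions for $k=1,2,\dots$. The resulting sequence is $\epsilon$-greedy for a schedule tending to zero, and $\|f_n\|=1/2$ infinitely often. □

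The schedule in the second half of the proof need not be summable. For summable schedules we assert only the sufficiency of (2).

A norm is *uniformly Gâteaux smooth* if, for each fixed $y$,

$$\sup_{\|x\|=1}\big(\|x+uy\|+\|x-uy\|-2\big)=o(u)\qquad(u\downarrow0).$$

An asymptotic corner makes this supremum at least $2u$. Every separable Banach space has an equivalent uniformly Gâteaux smooth norm (Deville, Godefroy and Zizler 1993, Sect. II.6). This proves:

**Corollary 4.3.** *Every separable Banach space has an equivalent norm for which statement (1) of Theorem 4.2 holds.*

This covers $L_1[0,1]$ and $C[0,1]$. It also covers the space of Corollary 3.7, in which greedy approximants then always converge but obey no rate tending to zero.

## A. A Norm With the Hilbert Space Rate and No Power Type

The following example shows that the renorming in Theorem 3.4 and Corollary 3.6 is needed.

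**Proposition A.1.** *There is a norm on $\mathbb R^2$ that admits the greedy rate $n^{-1/2}$ and whose modulus of smoothness is not of power type $t$ for any $t>1$.*

*Proof.* For $j\ge1$ let $w_j=2^{-j^2-1}$ and $I_j=[2^{-j},2^{-j}+w_j]$. Let $\mu$ be Lebesgue measure on $\mathbb R/\pi\mathbb Z$, plus a mass $2^{-j}$ spread uniformly over each $I_j$. With $\omega_\theta=(\cos\theta,\sin\theta)$, define

$$\|z\|=\int|\langle z,\omega_\theta\rangle|\,d\mu(\theta).$$

For $u>0$,

$$\|x+uy\|+\|x-uy\|-2\|x\|=2\int\big(u|\langle y,\omega_\theta\rangle|-|\langle x,\omega_\theta\rangle|\big)_+\,d\mu(\theta).\tag{A.1}$$

Take $y=\omega_{2^{-j}}$, let $x$ be a Euclidean unit vector perpendicular to $y$, and let $u=4w_j$. The integrand is at least $u/2$ on $I_j$. After normalizing $x$ and $y$, we get $\rho(Cw_j)\ge c\,2^{-j}w_j$ for constants $C,c>0$. This excludes every power type $t>1$.

On the other hand, each $\theta$ has a constant $C_\theta$ such that $\mu([\theta-r,\theta+r])\le C_\theta r$ for all $r>0$. At $\theta=0$ this follows by summing a geometric series. Near any other point the density is bounded.

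For fixed $x\ne0$ and $y$, the integrand in (A.1) is $O(u)$, and it vanishes outside an arc of length $O(u)$ about the direction perpendicular to $x$. So (A.1) is $O(u^2)$, with a constant depending on $x$ and $y$. In particular the norm is smooth, and hence uniformly smooth by compactness.

Now let $S\subset KB_X$ and $f=0\in\overline{\operatorname{co}}\,S$. Replacing $S$ by $\overline S$ does not change $m_S$. We claim that, for some $c>0$,

$$m_S(h)\le\|h\|-c\|h\|^3\qquad(\|h\|\le K).\tag{A.2}$$

By Carathéodory's theorem, $0$ lies in the relative interior of a simplex with one, two or three vertices in $\overline S$.

With one vertex, $m_S=0$ and the claim is clear.

With three vertices, there is $r>0$ such that $\inf_SF\le-r$ for every unit functional $F$. Apply (3.1) with $\lambda=\kappa\|h\|$, where $\kappa K\le1/2$. This gives $m_S(h)\le(1+2\rho(2\kappa K)-\kappa r)\|h\|$. By uniform smoothness the factor is less than $1$ for small $\kappa$, which implies (A.2).

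With two vertices $y_1,y_2$, choose a unit vector $x$ whose peak functional vanishes on their common line. Then $\|x+\alpha y_i\|\ge1$ for all real $\alpha$. The estimate for (A.1) therefore gives $M>0$ with $\|x+\alpha y_i\|\le1+M\alpha^2$ for all real $\alpha$ and $i=1,2$.

Changing the sign of $x$ if necessary, write $h=sx-by_i$ with $0\le s\le\|h\|$ and $b\ge0$. Put $\kappa=1/(2M)$ and define $\lambda$ by $\lambda/(1-\lambda)=b+\kappa s^2$. Then

$$\|(1-\lambda)h+\lambda y_i\|=(1-\lambda)s\,\|x+\kappa sy_i\|\le s\,\frac{1+\kappa s^2/2}{1+\kappa s^2}\le s-cs^3$$

for a small constant $c>0$. Taking $c$ so small that $s-cs^3$ increases on $[0,K]$ proves (A.2).

With the schedule $\epsilon_n=n^{-3/2}$, the errors $a_n=\|f_n\|$ satisfy $a_{n+1}\le a_n-ca_n^3+n^{-3/2}$. Choose $C\ge\max\{5,K\}$ with $cC^3/8\ge1+C/2$, and suppose that $a_n\le Cn^{-1/2}$. If $a_n\le\frac12Cn^{-1/2}$, then $a_{n+1}\le(C/2+1)n^{-1/2}$. Otherwise $a_{n+1}\le Cn^{-1/2}-\frac12Cn^{-3/2}$. Both bounds are at most $C(n+1)^{-1/2}$, which completes the induction. □
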